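\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\D{{\mathcal D}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\p{{\hat p}}
\def\tX{{\widetilde X}}
\def\Bin{{\mathrm{Bin}}}
\def\Bern{{\mathrm{Bernoulli}}}
\def\XRT{{\text{S-XRT}}}
\def\coin{{\mathrm{coin}}}
\def\sh{{\mathrm{sh}}}
\def\Cj{{C\cup\{j\}}}

\title{Beyond SHAP-XRT:\\Optimal $p$-Values from the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
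Shapley values are widely used to explain predictions, so it is important to know how much statistical evidence they carry. Teneggi, Bharti, Romano, and Sulam showed that a marginal contribution $\gamma$ bounds the expected $p$-value of their randomization test, SHAP-XRT: roughly by $1-\gamma$ from above and, if $\gamma<0$, by $\gamma^2$ from below. We determine the best bounds of this kind. For SHAP-XRT itself, we give sharp bounds on the expected $p$-value and on the power, for any number of draws and any order statistic. In particular, $\gamma^2$ becomes $|\gamma|$. Among all valid tests that evaluate the model $N$ times, we find the exact minimax expected $p$-value for atomless conditional distributions. It is at most $\frac12e^{-N\gamma^2/4}$. Finally, we test the global nulls of all features with the same $N$ evaluations. However many features there are, one with Shapley value $\phi>0$ has expected $p$-value at most $e^{-N\phi^2/\pi^2}$, up to a factor $O(1+N\phi^2)$. No procedure, adaptive or not, improves the constant $1/\pi^2$. We also find the corresponding constant for semivalues.
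\end{abstract}

\section{Introduction}
An explanation of a prediction usually takes the form of one score per feature, and the Shapley value \cite{shapley,lundberg} is a standard choice of score. A user who must act on these scores also needs to control false positives. Teneggi, Bharti, Romano, and Sulam \cite{xrt} connected the two tasks. Building on the conditional randomization test \cite{candes}, they attached a test, SHAP-XRT, to each marginal contribution in the Shapley value. Their main theorem bounds the expected $p$-value of this test in terms of the contribution, and a corollary does the same for the Shapley value and a global null hypothesis.

These bounds certify significance only for extreme scores. At level $0.05$, they require a marginal contribution above $0.95$ or a Shapley value above $0.975$. For example, if two regions of an image share the credit for a prediction, each receives a Shapley value near $1/2$ and the global bound is vacuous. This is observed in \cite{xrt}, where more powerful global tests and the statistical meaning of semivalues are left for future work. The weakness could come from the analysis, from the test, or from the Shapley value itself. To tell these apart, we ask:
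\begin{center}
\emph{What is the smallest expected $p$-value that a given score can guarantee?}
\end{center}
We answer this question for SHAP-XRT, for arbitrary tests of one hypothesis, and for arbitrary tests of all features at once.

\subsection{Related work}
Teneggi and Sulam \cite{bet} give valid sequential kernel tests for null hypotheses of the SHAP-XRT type. Other recent works study asymptotic inference for population-level Shapley quantities \cite{whitehouse}, or relate the smallest marginal contribution to multiple testing \cite{minshap}. We are not aware of an earlier sharpening of the bounds in \cite{xrt}.

The closest work to our test of a single hypothesis is that of Schlag \cite{schlag}, who studies the minimal Type II error in comparing two bounded means, also under sequential sampling; see \cite{stoye} for the related treatment choice problem. Rounding outcomes to bits and arguing from a least favorable pair of Bernoulli laws both come from that literature. Theorem~\ref{thm:coin} adapts these ideas to tests that may query a model anywhere.

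Reusing each evaluation for all features is well established in the \emph{estimation} of semivalues \cite{banzhaf,ame,ofa,adalina}. Lin et al.\ \cite{ame} use random subsets of the kind we use, together with knockoffs. Li and Yu \cite{ofa} draw subsets of size $\ell$ with probability proportional to $(\ell(n-\ell))^{-1/2}$, a discrete form of our design for the Shapley value. The same arcsine design and the same score appear in Tardos fingerprinting codes \cite{tardos,skoric}, where the constant $\pi^2/2$ also arises \cite{laarhoven}. We control the heavy tails of the score with Catoni's device \cite{catoni}. Our main addition is a lower bound with the matching constant, which holds for every adaptive test.

\subsection{Contributions}
We improve the main theorem of \cite{xrt} and its global corollary in three steps.
\begin{enumerate}
\item Theorem~\ref{thm:xrt} keeps the test unchanged. It gives the sharp lower bound, covers any number of reference samples, and bounds the power as well as the expected $p$-value.
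\item Theorem~\ref{thm:coin} optimizes over tests and replaces the two inequalities by an identity. At equal cost, the new expected $p$-value is at most half the upper bound of \cite{xrt} for every $\gamma\ge0$, and it decays exponentially for every $\gamma>0$.
\item Theorems~\ref{thm:shared} and~\ref{thm:optimal} treat all features at once. They give a bound free of the dimension and identify the optimal constant in its exponent.
\end{enumerate}
For one hypothesis, exponential decay alone would follow from Hoeffding's inequality. Our aim throughout is to find the optimum and prove that it cannot be passed.

\section{Background}
We fix a distribution $\D$ on $\R^n$, a sample $x$, and a measurable predictor $f:\R^n\to[0,1]$. For $C\subseteq[n]$, the random vector $\tX_C$ has the conditional law $\D_C$ of $X\sim\D$ given $X_C=x_C$. We speak of \emph{uniform data} when $x\in[0,1]^n$ and the coordinates of $\tX_C$ outside $C$ are independent and uniform on $[0,1]$.

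\subsection{The Shapley value and semivalues}
The marginal contribution of feature $j$ to $C\subseteq[n]\setminus\{j\}$ is
\[
\gamma_{j,C}=\E[f(\tX_\Cj)]-\E[f(\tX_C)].
\]
\begin{definition}[Semivalue \cite{dubey}]
For a probability measure $\nu$ on $(0,1)$, the semivalue of feature $j$ is
\[
\phi_j^\nu=\sum_{C\subseteq[n]\setminus\{j\}}w^\nu_C\,\gamma_{j,C},\qquad w_C^\nu=\int s^{|C|}(1-s)^{n-1-|C|}\,d\nu(s).
\]
\end{definition}
The uniform measure gives the Shapley value $\phi_j$, with weights $w_C=\frac1n\binom{n-1}{|C|}^{-1}$ \cite{owen}. The point mass at $1/2$ gives the Banzhaf value.

\subsection{The SHAP-XRT test and its bounds}
The local and global null hypotheses of \cite{xrt} are
\[
H_{0,j,C}:\ f(\tX_\Cj)\overset d=f(\tX_C),\qquad H_{0,j}=\bigcap_{C\subseteq[n]\setminus\{j\}}H_{0,j,C}.
\]
SHAP-XRT applies a statistic $T$ to $L$ draws of $f(\tX_\Cj)$, which gives $t$. It also applies $T$ to $K$ batches of $L$ draws of $f(\tX_C)$, which gives $\tilde t^{(1)},\dots,\tilde t^{(K)}$. All draws are independent, and the output is
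\[
\p^\XRT_{j,C}=\frac{1+\#\{k:\tilde t^{(k)}\ge t\}}{K+1}.
\]
Write $p^\XRT_{j,C}$ for its expectation. For $L=1$ and $T$ the identity, \cite[Theorem~2]{xrt} states that
\begin{equation}\label{eq:old}
p^\XRT_{j,C}\le1-\frac K{K+1}\gamma_{j,C},\qquad\text{and}\qquad p^\XRT_{j,C}\ge\frac{1+K\gamma_{j,C}^2}{K+1}\quad\text{if }\gamma_{j,C}<0.
\end{equation}
For $H_{0,j}$, the $p$-value $\p_j=2\sum_Cw_C\,\p^\XRT_{j,C}$ combines $2^{n-1}$ tests. By \cite[Corollary~1]{xrt},
\begin{equation}\label{eq:oldglobal}
\E[\p_j]\le2\Big(1-\frac K{K+1}\phi_j\Big).
\end{equation}

\subsection{Tests with a budget}
We compare tests by the number of times they evaluate the model.
\begin{definition}[Procedure]
A \emph{procedure with budget $N$} knows $x$ and the laws $\D_C$. It evaluates $f$ at no more than $N$ arbitrary points, chosen adaptively and possibly at random, and returns a number $\p\in[0,1]$ for each hypothesis under test. It is \emph{valid} if each output satisfies $\P[\p\le\alpha]\le\alpha$ for all $\alpha\in[0,1]$ and all $f$ for which the corresponding hypothesis holds.
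\end{definition}
With any statistic, SHAP-XRT is a valid procedure with budget $(K+1)L$ \cite[Theorem~1]{xrt}.

\section{Optimal hypothesis testing via the Shapley value}
We begin with SHAP-XRT and then widen the class of tests. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Sharp bounds for SHAP-XRT}
Let $T$ be the $m$-th largest of its $L$ arguments. This covers the median, the maximum, and the setting $L=m=1$ of \eqref{eq:old}. For a level $\alpha\in[\frac1{K+1},1)$, put $r=\lfloor\alpha(K+1)\rfloor-1$ and
\[
G(u)=\P[\Bin(L,u)\ge m],\qquad B(u)=\P[\Bin(K,u)\le r],\qquad h(u)=\min\{G(u),\,1-G(1-u)\}.
\]

\begin{theorem}\label{thm:xrt}
Let $K\ge1$, $1\le m\le L$, and $\gamma=\gamma_{j,C}$. If $\gamma\ge0$, then
\begin{equation}\label{eq:pos}
p^\XRT_{j,C}\le1-\frac K{K+1}h(\gamma),\qquad\P[\p^\XRT_{j,C}\le\alpha]\ge\min\{G(\gamma),\,B(G(1-\gamma))\}.
\end{equation}
If $\gamma\le0$, then
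\begin{equation}\label{eq:neg}
p^\XRT_{j,C}\ge\frac{1+Kh(|\gamma|)}{K+1},\qquad\P[\p^\XRT_{j,C}\le\alpha]\le\max\{G(1-|\gamma|),\,B(G(|\gamma|))\}.
\end{equation}
For uniform data and $\Cj\ne[n]$, each bound is the best possible for every $\gamma,K,L,m$, and $\alpha$.
\end{theorem}

\paragraph{The case $L=1$.}
Here $h(u)=u$. The upper bound in \eqref{eq:old} is therefore sharp, while $\gamma^2$ in the lower bound improves to $|\gamma|$. The expected $p$-value exceeds $\alpha$ as soon as $\gamma<-\alpha$, where \cite{xrt} needs $\gamma<-\sqrt\alpha$ for large $K$. As $K\to\infty$, the worst-case power tends to $0$ if $0\le\gamma<1-\alpha$, and to $\gamma$ if $\gamma>1-\alpha$.

\paragraph{Larger values of $L$.}
If $\gamma>1/2$, the median gives $h(\gamma)\to1$ as $L\to\infty$. If $0\le\gamma\le1/2$, then $G(\gamma)\le G(1-\gamma)$, so $h(\gamma)\le1/2$. In that range no order statistic guarantees an expected $p$-value below $1/2$. Moreover, with any statistic at all, the SHAP-XRT $p$-value is at least the reciprocal of the budget. Further progress needs a different test.

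\subsection{The best test for a marginal contribution}
Let $\Delta=\P[X_j\ne x_j\mid X_C=x_C]$, which is $1$ when $X_j$ has a continuous conditional law. We assume $\Delta>0$, since otherwise $H_{0,j,C}$ always holds. Let $\D_C^{\ne}$ be $\D_C$ conditioned on $X_j\ne x_j$. We take the conditional laws to be consistent, as they are for almost every $x$:
\begin{equation}\label{eq:mixture}
\D_C=(1-\Delta)\,\D_\Cj+\Delta\,\D_C^{\ne}.
\end{equation}
Algorithm~\ref{alg:coin} turns each evaluation of the model into one coin flip. To describe its output, let $A_\theta\sim\Bin(N,\frac{1+\theta}2)$ and $A'\sim\Bin(N,\frac12)$ be independent, and define
\[
\Psi_N(\theta)=\P[A'>A_\theta]+\tfrac12\P[A'=A_\theta],\qquad\theta\in[-1,1].
\]

\begin{algorithm}[t]
\caption{The coin test}\label{alg:coin}
\begin{algorithmic}
\Procedure{Coin}{model $f$, sample $x$, feature $j$, subset $C$, budget $N$}
\For{$i\gets1,\dots,N$}
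\State Draw $I_i\sim\Bern(1/2)$
\State Draw $X^{(i)}$ from $\D_\Cj$ if $I_i=1$, and from $\D_C^{\ne}$ otherwise
\State Draw $Y_i\sim\Bern(f(X^{(i)}))$
\EndFor
\State Set $A\gets\#\{i:Y_i=I_i\}$ and draw $\zeta$ uniformly from $[0,1]$
\State\Return $\p^\coin_{j,C}=2^{-N}\big(\sum_{k>A}\binom Nk+\zeta\binom NA\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coin}
The coin test is valid for $H_{0,j,C}$. The law of its output depends on $f$ only through $\gamma_{j,C}$, and
\begin{equation}\label{eq:identity}
\E[\p^\coin_{j,C}]=\Psi_N(\gamma_{j,C}/\Delta).
\end{equation}
For $\theta\in[0,1]$,
\begin{equation}\label{eq:psi}
\Psi_N(\theta)\le\frac12\Big(1-\frac{N-1}N\theta\Big),\qquad\Psi_N(\theta)\le\frac12\Big(\frac{1+\sqrt{1-\theta^2}}2\Big)^N\le\frac12e^{-N\theta^2/4}.
\end{equation}
Suppose further that $\D_C$ and $\D_\Cj$ have no atoms. Then, for all $\gamma\in[0,\Delta]$ and $\alpha\in[0,1]$, every valid procedure with budget $N$ satisfies
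\begin{equation}\label{eq:minimax}
\sup_{f:\,\gamma_{j,C}=\gamma}\E[\p]\ge\Psi_N(\gamma/\Delta),\qquad\inf_{f:\,\gamma_{j,C}=\gamma}\P[\p\le\alpha]\le\P[\p^\coin_{j,C}\le\alpha],
\end{equation}
where the last probability is computed at contribution $\gamma$.
\end{theorem}

\paragraph{Implications of Theorem~\ref{thm:coin}.}
At the budget $N=K+1$ of \eqref{eq:old}, the first bound in \eqref{eq:psi} is at most half of the earlier one. The second shows that every positive contribution becomes significant as the budget grows. By \eqref{eq:minimax}, no other test has a better guarantee in terms of $\gamma$. This includes SHAP-XRT with any statistic and sequential tests stopped after $N$ evaluations.

The same argument applies to the Shapley value. Let $\p_j^\coin$ be the output of Algorithm~\ref{alg:coin} when each round draws its own subset $C$ with probability $w_C$ and uses $\D_C$ in place of $\D_C^{\ne}$.

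\begin{corollary}\label{cor:global}
The $p$-value $\p_j^\coin$ is valid for $H_{0,j}$, and $\E[\p_j^\coin]=\Psi_N(\phi_j)$. For uniform data, $n\ge2$, and $0\le\phi\le1-\frac1n$, every valid procedure for $H_{0,j}$ with budget $N$ satisfies
\[
\sup_{f:\,\phi_j=\phi}\E[\p]\ge\Psi_N\Big(\frac n{n-1}\phi\Big).
\]
\end{corollary}
Thus neither the factor $2$ in \eqref{eq:oldglobal} nor the exponential number of tests behind it is needed.

\subsection{Testing all features at once}
An explanation involves all $n$ features, and running Corollary~\ref{cor:global} on each multiplies the cost by $n$. We now share the evaluations among the features. The price of sharing is governed by
\[
\kappa=\int\frac{d\nu(s)}{\sqrt{s(1-s)}}\in[2,\infty],
\]
which equals $\pi$ for the Shapley value and $2$ for the Banzhaf value. Let $g(u)=1+\bar u+\bar u^2/2$, where $\bar u$ is $u$ clipped to $[-1,1]$.

\begin{definition}[Shared test]
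Suppose $\kappa<\infty$. Independently for $i\in[N]$, draw $s_i$ from the probability measure $d\nu(s)/(\kappa\sqrt{s(1-s)})$, form $S_i$ by keeping each feature independently with probability $s_i$, and draw $X^{(i)}\sim\D_{S_i}$. For each $j\in[n]$, set
\[
Z_{ij}=\big(2f(X^{(i)})-1\big)\frac{\bm1[j\in S_i]-s_i}{\sqrt{s_i(1-s_i)}},\qquad W_{j,k}=e^{-k^2/2}\prod_{i=1}^Ng\Big(\frac{kZ_{ij}}{\sqrt N}\Big),
\]
and return
\[
\p_j^\sh=\min\Big\{1,\ \min_{1\le k\le\lceil\sqrt N\rceil}\frac{k(k+1)}{W_{j,k}}\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:shared}
The shared test has budget $N$ and is valid for $H_{0,1},\dots,H_{0,n}$. Every feature with $\phi_j^\nu\ge0$ satisfies
\begin{equation}\label{eq:shared}
\E[\p_j^\sh]\le e^{1/4}(1+\tau_j)^2e^{-\tau_j^2},\qquad\text{where }\tau_j=\frac{\sqrt N\,\phi_j^\nu}\kappa.
\end{equation}
\end{theorem}

The shared test chooses its queries in advance. An adaptive procedure could discard unpromising features and spend its budget on the others. Our last theorem shows that this does not improve the exponent, for any balance between level and power.

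\begin{theorem}\label{thm:optimal}
Fix $\nu$ and $a,b>0$. There are $n_0,\phi_0,J_0>0$, depending only on $\nu,a,b$, such that the following holds whenever $0<\phi\le\phi_0$ and $N\phi^2\ge J_0$.
\begin{enumerate}
\item[(i)] If $\sqrt a+\sqrt b<\sqrt2/\kappa$, then for all $n,\D,x,f$, and $j$ with $\phi_j^\nu\ge\phi$,
\[
\P\big[\p_j^\sh>e^{-aN\phi^2}\big]\le e^{-bN\phi^2}.
\]
\item[(ii)] If $\sqrt a+\sqrt b>\sqrt2/\kappa$, where $\kappa=\infty$ is allowed, consider uniform data with $n\ge n_0$. For every valid procedure for $H_{0,1},\dots,H_{0,n}$ with budget $N$, there are $f$ and $j$ with $\phi_j^\nu=\phi$ and
\[
\P\big[\p_j>e^{-aN\phi^2}\big]>e^{-bN\phi^2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Implications of Theorem~\ref{thm:optimal}.}
For any $c>1/\kappa^2$, part (ii) with $a=b=c/2$ gives a feature with $\E[\p_j]>e^{-cN\phi^2}$. Hence the constant $1/\kappa^2$ in \eqref{eq:shared} is optimal. If $\kappa=\infty$, no positive constant works in all dimensions.

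For the Shapley value, suppose each feature is tested at level $\alpha$, and each one with $\phi_j\ge\phi$ must be detected with probability $1-\beta$. The smallest budget that works for all $n$ and $\D$ is
\[
N=(1+o(1))\,\frac{\pi^2}{2\phi^2}\Big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\Big)^2
\]
as $\phi,\alpha,\beta\to0$ with $\log\alpha/\log\beta$ fixed. Passing from one feature to all of them changes the exponent of the expected $p$-value from $N\phi^2/4$ to $N\phi^2/\pi^2$, a factor of about $2.47$.

\section{Examples}
We illustrate the results with two direct calculations.

\paragraph{Detecting a patch.}
Consider a noiseless version of the synthetic image task in \cite{xrt}. Four independent bits indicate which patches contain a signal, each equal to $0$ with probability $2^{-1/4}$, and $f$ is their maximum. Let $x$ contain a signal in patch $j$ only. Then $f(\tX_\Cj)=1$, $\gamma_{j,C}=2^{-(4-|C|)/4}$, and $\phi_j\approx0.661$. For $L=1$, the bounds \eqref{eq:pos} and \eqref{eq:oldglobal} hold with equality. For every $K$, the expected $p$-value of SHAP-XRT at $C=\emptyset$ exceeds $0.5$, and the expected global $p$-value exceeds $0.67$. By \eqref{eq:psi}, the coin test brings these below $0.05$ with $34$ and $18$ evaluations, respectively.

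\paragraph{A million features.}
Let $n=10^6$, and reject $H_{0,j}$ when $\p_j^\sh\le0.05/n$. The probability of any false rejection is at most $0.05$. With $N=23{,}000$ evaluations in total, \eqref{eq:shared} gives $\E[\p_j^\sh]<5\cdot10^{-9}$ whenever $\phi_j\ge0.1$. By Markov's inequality, each such feature is detected with probability at least $0.9$.

\section{Conclusion}
Marginal contributions and Shapley values support much stronger statistical claims than \eqref{eq:old} and \eqref{eq:oldglobal} suggest. We found the sharp form of the local bounds, the best guarantee available to any test of one contribution, and the optimal exponent for testing all features together. These are worst-case statements. On a particular model another test may do better, and our new tests respond to changes in the mean response rather than to every change in its law. We have not determined the exact analogue of Theorem~\ref{thm:xrt} for the sample mean, or the optimal exponent for all features when $\phi$ is not small.

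\appendix
\section{Proofs}\label{app:proofs}

\subsection{Useful facts}
We use two classical results.

\begin{proposition}[Pr\'ekopa \cite{prekopa}]\label{prop:lc}
If a distribution function $F$ on $\R$ has a log-concave density, then $F$ and $1-F$ are log-concave.
\end{proposition}

Let $\Pi_\theta$ be the distribution function of the output of Algorithm~\ref{alg:coin} when $A\sim\Bin(N,\frac{1+\theta}2)$. It is continuous, its mean is $\Psi_N(\theta)$, and $\Pi_0$ is uniform on $[0,1]$.

\begin{proposition}[Neyman--Pearson lemma {\cite[Chapter~3]{lehmann}}]\label{prop:np}
Consider a randomized test based on $N$ independent $\Bern(\frac{1+\theta}2)$ bits. If it rejects with probability at most $\alpha$ at $\theta=0$, then it rejects with probability at most $\Pi_\theta(\alpha)$ at every $\theta\in[0,1]$.
\end{proposition}

\subsection{Lemmas}
Our lower bounds use models whose values look like coin flips but for which the null hypotheses can hold exactly. Fix an integer $M\ge1$. For $v\in[0,1]$ and $c\in[M]$, let
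\[
y_c(v)=\min\{1,\max\{0,Mv-c+1\}\},
\]
and let $\mu_v$ be the law of $y_c(v)$ for uniform $c$. This law has mean $v$ and is within total variation distance $1/M$ of $\Bern(v)$.

Let $(\Omega_q)$ be finitely many disjoint measurable sets, each partitioned into $M$ measurable cells. Label the cells of each $\Omega_q$ by an independent uniformly random permutation of $[M]$. Given a vector $v=(v_q)$ with entries in $[0,1]$, the random model $f_v$ equals $y_c(v_q)$ on the cell of $\Omega_q$ with label $c$, and $0$ outside $\bigcup_q\Omega_q$. A \emph{coin procedure} makes $N$ flips, each time choosing adaptively a coin $q$ that shows $1$ with probability $v_q$.

\begin{lemma}\label{lem:coins}
For every procedure with budget $N$, there is a coin procedure, not depending on $v$, with the following property. For every $v$, its output is within total variation distance $N^2/M$ of the output of the given procedure on the random model $f_v$.
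\end{lemma}
\begin{proof}
Simulate the given procedure. Answer $0$ to a query outside $\bigcup_q\Omega_q$. In a cell already visited, repeat the earlier answer. In a new cell of $\Omega_q$, answer with a flip of coin $q$. Add unused flips at the end to reach $N$.

In the true run, the label of a new cell is, given the past, uniform over the labels not yet used in $\Omega_q$. At the $i$-th query, this law is within $(i-1)/M$ of the uniform law on $[M]$. The answer is therefore within $i/M$ of $\Bern(v_q)$. Coupling the two runs query by query gives a distance of at most $\sum_{i\le N}i/M\le N^2/M$.
\end{proof}

\begin{lemma}\label{lem:cube}
Consider uniform data and let $1\le d<n$. The sets $(\Omega_S)_{S\subseteq[d]}$ and their cells can be chosen so that, for every $v=(v(S))_{S\subseteq[d]}$ and every realization of $f_v$,
\[
f_v(\tX_C)=0\ \text{ if }C\supseteq[n]\setminus[d],\qquad f_v(\tX_C)\sim\mu_{v(C\cap[d])}\ \text{ otherwise}.
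\]
\end{lemma}
\begin{proof}
Let $\Omega_S$ consist of the points $z\in[0,1]^n$ such that $\{i\le d:z_i=x_i\}=S$ and $z_i\ne x_i$ for some $i>d$. Split $[0,1]$ into $M$ equal intervals. Assign $z$ to a cell according to the interval containing $z_i$, for the least such $i>d$. If $C\supseteq[n]\setminus[d]$, then $\tX_C$ lies in no $\Omega_S$. Otherwise it lies in $\Omega_{C\cap[d]}$ almost surely, and its cell is uniform.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:xrt}}
Let $U=f(\tX_\Cj)$, $V=f(\tX_C)$, and $R=\#\{k:\tilde t^{(k)}\ge t\}$. The test rejects at level $\alpha$ exactly when $R\le r$, and $0\le r\le K-1$. Also
\[
p^\XRT_{j,C}=1-\frac K{K+1}\P[\tilde t^{(1)}<t].
\]
The last probability is the power in the case $K=1$, $r=0$, where $B(u)=1-u$. So the bounds on the expectation, and their sharpness, follow from those on the power.

\paragraph{Log-concavity.}
The function $G$ is the distribution function of the $m$-th smallest of $L$ independent uniform variables. Its density $G'(u)\propto u^{m-1}(1-u)^{L-m}$ is log-concave, so $G$ and $1-G$ are log-concave by Proposition~\ref{prop:lc}. Next, $1-B\circ G$ is the distribution function of the $(r+1)$-th smallest of $K$ independent variables with law $G$. Its density is proportional to $G^r(1-G)^{K-1-r}G'$, which is log-concave. Hence $B\circ G$ and $1-B\circ G$ are log-concave too. Recall that a log-concave function on a closed interval is at least the smaller of its values at the endpoints.

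\paragraph{Proof of \eqref{eq:pos}.}
Since $\gamma=\int_0^1(\P[U>y]-\P[V>y])\,dy$, there is $y$ with $\P[U>y]\ge u+\gamma$, where $u=\P[V>y]\in[0,1-\gamma]$. Then $\P[t>y]\ge G(u+\gamma)$ and $\P[\tilde t^{(k)}>y]=G(u)$. If $t>y$ and at most $r$ null statistics exceed $y$, then $R\le r$. By independence,
\[
\P[R\le r]\ge G(u+\gamma)\,B(G(u)).
\]
The right side is log-concave in $u\in[0,1-\gamma]$, with endpoint values $G(\gamma)$ and $B(G(1-\gamma))$.

\paragraph{Proof of \eqref{eq:neg}.}
In the same way, there is $y$ with $\P[V>y]\ge u+|\gamma|$, where now $u=\P[U>y]$. If $t\le y$ and more than $r$ null statistics exceed $y$, then $R>r$. Thus
\[
\P[R>r]\ge(1-G(u))\,\big(1-B(G(u+|\gamma|))\big).
\]
The right side is log-concave in $u\in[0,1-|\gamma|]$, with endpoint values $1-B(G(|\gamma|))$ and $1-G(1-|\gamma|)$.

\paragraph{Sharpness.}
With uniform data, every pair of laws for $U$ and $V$ occurs. Indeed, take $i\notin\Cj$, and let $f(z)$ be the quantile function of $U$ at $z_i$ if $z_j=x_j$, and that of $V$ otherwise. The following pairs have contribution $\gamma$, where $0<\epsilon<1-|\gamma|$ in the last two rows:
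\[
\begin{array}{llll}
&U&V&\text{power}\\\hline
\gamma\ge0&\Bern(\gamma)&0&G(\gamma)\\
\gamma\ge0&1&\Bern(1-\gamma)&B(G(1-\gamma))\\
\gamma\le0&\Bern(1-|\gamma|-\epsilon)&1-\epsilon&G(1-|\gamma|-\epsilon)\\
\gamma\le0&\epsilon&\Bern(|\gamma|+\epsilon)&B(G(|\gamma|+\epsilon))
\end{array}
\]
Let $\epsilon\to0$. In the remaining case $\gamma=-1$, the power and its bound are both $0$.\qed

\subsection{Proof of Theorem~\ref{thm:coin}}
\paragraph{Validity and proof of \eqref{eq:identity}.}
Let $m_1$ and $m_0$ be the means of $f$ under $\D_\Cj$ and $\D_C^{\ne}$. By \eqref{eq:mixture}, $\theta\coloneqq\gamma_{j,C}/\Delta=m_1-m_0$. The rounds are independent, and
\[
\P[Y_i=I_i]=\tfrac12m_1+\tfrac12(1-m_0)=\tfrac{1+\theta}2.
\]
So the output has distribution function $\Pi_\theta$ and mean $\Psi_N(\theta)$. Under the null, $\theta=0$ and the output is uniform.

\paragraph{Proof of \eqref{eq:psi}.}
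Take $N$ independent $\Bern(\frac{1+\theta}2)$ bits, complement all but the first, and call the results $b_1,\dots,b_N$. With $\zeta$ independent and uniform, consider the randomized rank
\[
\tilde p=\frac1N\big(\#\{i:b_i>b_1\}+\zeta\,\#\{i:b_i=b_1\}\big).
\]
At $\theta=0$ it is uniform, by exchangeability. Proposition~\ref{prop:np} then gives $\P[\tilde p\le\alpha]\le\Pi_\theta(\alpha)$ for all $\alpha$, so $\Psi_N(\theta)\le\E[\tilde p]$. Since $\bm1[b_i>b_1]+\frac12\bm1[b_i=b_1]=\frac12(1+b_i-b_1)$, we have $\E[\tilde p]=\frac12(1-\frac{N-1}N\theta)$.

For the second bound, let $q_\theta$ be the mass function of $A_\theta$. The ratio $q_\theta/q_0$ is nondecreasing, so
\[
\Psi_N(\theta)=\frac12\sum_{k,l}\min\{q_0(k)q_\theta(l),\,q_0(l)q_\theta(k)\}\le\frac12\Big(\sum_k\sqrt{q_0(k)q_\theta(k)}\Big)^2=\frac12\Big(\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\Big)^{2N}.
\]
Expanding the square gives the stated bound. The last inequality in \eqref{eq:psi} follows from $\sqrt{1-\theta^2}\le1-\theta^2/2$.

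\paragraph{Proof of \eqref{eq:minimax}.}
As there are no atoms, we can split $\Omega_1=\{z:z_j=x_j\}$ into $M$ cells of equal mass under $\D_\Cj$, and $\Omega_0=\{z:z_j\ne x_j\}$ into $M$ cells of equal mass under $\D_C^{\ne}$. Take $v_1=\frac{1+\theta}2$ and $v_0=\frac{1-\theta}2$. By \eqref{eq:mixture}, every realization of $f_v$ has contribution $\Delta\theta$, and satisfies $H_{0,j,C}$ if $\theta=0$.

Apply Lemma~\ref{lem:coins} and put $\epsilon=N^2/M$. A flip of coin $0$ has the law of a complemented flip of coin $1$. The output of the coin procedure is therefore a randomized function, not depending on $\theta$, of $N$ independent $\Bern(\frac{1+\theta}2)$ bits. At $\theta=0$, this output is at most $\alpha$ with probability at most $\alpha+\epsilon$. Now let $\theta=\gamma/\Delta$. By Proposition~\ref{prop:np} and Lemma~\ref{lem:coins}, the given procedure satisfies
\[
\P[\p\le\alpha]\le\Pi_\theta(\alpha+\epsilon)+\epsilon\qquad\text{for all }\alpha\in[0,1],
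\]
on average over $f_v$. Integrating over $\alpha$ gives $\E[\p]\ge\Psi_N(\theta)-2\epsilon$ on average. Each of these inequalities holds for some realization of $f_v$. Let $M\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:global}}
In each round, $\P[Y_i=I_i]=\sum_Cw_C\frac{1+\gamma_{j,C}}2=\frac{1+\phi_j}2$. This gives validity and the identity. For the lower bound, relabel so that $j=1$, and use Lemma~\ref{lem:cube} with $d=1$, $v(\{1\})=\frac{1+\theta}2$, and $v(\emptyset)=\frac{1-\theta}2$. Every contribution of feature $1$ equals $\theta$, except the one at $C=[n]\setminus\{1\}$, which is $0$ and has weight $1/n$. So $\phi_1=\frac{n-1}n\theta$, and $H_{0,1}$ holds if $\theta=0$. The proof of \eqref{eq:minimax} now applies with $\theta=\frac n{n-1}\phi$.\qed

\subsection{Proof of Theorem~\ref{thm:shared}}
We first compute the moments of the score. Given $s_i=s$ and $S_i\setminus\{j\}=C$, the mean of $Z_{ij}$ is $2\sqrt{s(1-s)}\,\gamma_{j,C}$. Also $|Z_{ij}|\le Z^*\coloneqq|\bm1[j\in S_i]-s_i|/\sqrt{s_i(1-s_i)}$, and the law of $Z^*$ depends only on $\nu$. Averaging over $C$ and $s$ gives
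\begin{equation}\label{eq:moments}
\E[Z_{ij}]=\frac{2\phi_j^\nu}\kappa,\qquad\E[Z_{ij}^2]\le\E[(Z^*)^2]=1.
\end{equation}
The polynomial $1+u+u^2/2$ is smallest at $u=-1$ and increases afterwards, and $g(u)g(-u)=1+\bar u^4/4\ge1$. Hence, for all $u\in\R$,
\begin{equation}\label{eq:g}
\tfrac12\le g(u)\le1+u+\tfrac{u^2}2,\qquad\frac1{g(u)}\le1-u+\tfrac{u^2}2.
\end{equation}

Under $H_{0,j}$ we have $\phi_j^\nu=0$, so $\E[W_{j,k}]\le e^{-k^2/2}(1+\frac{k^2}{2N})^N\le1$. For $\alpha<1$, Markov's inequality and a union bound give $\P[\p_j^\sh\le\alpha]\le\sum_{k\ge1}\frac\alpha{k(k+1)}=\alpha$. The test is therefore valid.

In general, \eqref{eq:moments} and \eqref{eq:g} give
\[
\E[1/W_{j,k}]\le e^{k^2/2}\Big(1-\frac{2k\tau_j}N+\frac{k^2}{2N}\Big)^N\le e^{(k-\tau_j)^2-\tau_j^2}.
\]
If $\tau_j\le1/2$, the right side of \eqref{eq:shared} is at least $1$ and there is nothing to prove. Otherwise let $k$ be an integer nearest to $\tau_j$. Since $\tau_j\le\sqrt N/2$, we have $1\le k\le\lceil\sqrt N\rceil$. The claim follows from $(k-\tau_j)^2\le1/4$ and $k(k+1)\le(1+\tau_j)^2$.\qed

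\subsection{Proof of Theorem~\ref{thm:optimal}}
Throughout, $J=N\phi^2$, $\alpha=e^{-aJ}$, and $\beta=e^{-bJ}$.

\subsubsection{Proof of part (i)}
Put $c=\sqrt2/\kappa$, $\omega=(c-\sqrt a)/\sqrt a>0$, $k=\lceil\sqrt{2aJ}\rceil$, and $\lambda=k/\sqrt N$. As $2a<1$ and $\phi\le1$, we have $k\le\lceil\sqrt N\rceil$. All limits below are as $\phi\to0$ and $J\to\infty$. In particular, $\lambda=(1+o(1))\sqrt{2a}\,\phi\to0$.

By Taylor's theorem for $|u|\le1$, and because $g\ge1/2$ for $|u|>1$, there is a constant $c_\omega$ with
\[
g(u)^{-\omega}\le1-\omega u+\tfrac12\omega^2u^2+c_\omega u^2\min\{|u|,1\}\qquad\text{for all }u\in\R.
\]
By dominated convergence, $\E[(Z^*)^2\min\{\lambda Z^*,1\}]\to0$, at a rate that depends only on $\nu$ and $\lambda$. Together with \eqref{eq:moments} and $\phi_j^\nu\ge\phi$, this yields
\[
\E[g(\lambda Z_{ij})^{-\omega}]\le\exp\Big(-\frac{2\omega\lambda\phi}\kappa+\frac{\omega^2\lambda^2}2+o(\lambda^2)\Big),
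\]
uniformly in $n,\D,x,f$, and $j$. If $\p_j^\sh>\alpha$, then $W_{j,k}<k(k+1)/\alpha$. By Markov's inequality,
\begin{align*}
\P[\p_j^\sh>\alpha]&\le\big(k(k+1)e^{aJ}\big)^\omega\,\E[W_{j,k}^{-\omega}]\\
&\le\exp\big(J(2\omega a-2\omega c\sqrt a+\omega^2a+o(1))\big)=\exp\big(-J((c-\sqrt a)^2-o(1))\big).
\end{align*}
Since $(c-\sqrt a)^2>b$, this is at most $\beta$ once $\phi$ is small and $J$ is large.\qed

\subsubsection{Proof of part (ii)}
We compare the null and the alternative through a third law that lies between them, as is classical in sequential analysis \cite{hoeffding}. The key step is to find one model that plays this role for $d$ features simultaneously, and in which no query is very informative about all of them.

\paragraph{Step 1: constants.}
Let $\sigma=(\sqrt a+\sqrt b)^2$ and $\rho=\sqrt{a/\sigma}$. Then $a=\rho^2\sigma$, $b=(1-\rho)^2\sigma$, and $\sigma>2/\kappa^2$. For $d\ge2$, $0\le\ell\le d-1$, and $n\ge2d$, define
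\[
s_\ell=\frac{\ell+1}{d+1},\qquad\delta_\ell=\frac1{\sqrt{s_\ell(1-s_\ell)}},\qquad\kappa_{d,n}=\int(1-s^{n-d})\,\E[\delta_{\Bin(d-1,s)}]\,d\nu(s).
\]
Note that $0<\kappa_{d,2d}\le\kappa_{d,n}<\infty$. The law of large numbers and Fatou's lemma give $\liminf_{d\to\infty}\kappa_{d,2d}\ge\kappa$. We can therefore fix $d$ and $\eta\in(0,1)$ such that
\[
\sigma'\coloneqq\frac{(1+\eta)^2Q}2<\sigma,\qquad\text{where }Q=\frac{4(1+\eta)(1+2/d)}{\kappa_{d,2d}^2}.
\]
Set $n_0=2d$ and $\epsilon=\phi/\kappa_{d,n}$, so that $\epsilon\le\phi/\kappa_{d,2d}$. The conditions ``$\phi$ small'' and ``$J$ large'' below depend only on $\nu,a,b$.

\paragraph{Step 2: the models.}
For $S\subseteq[d]$ and $j\in[d]$, let
\[
v^*(S)=\frac12+\rho\epsilon\sum_{\ell=0}^{|S|-1}\delta_\ell,\qquad\chi_j(S)=\delta_{|S\setminus\{j\}|}\big(\bm1[j\in S]-s_{|S\setminus\{j\}|}\big),
\]
and
\[
v_j^-=v^*-\rho\epsilon\chi_j,\qquad v_j^+=v^*+(1-\rho)\epsilon\chi_j.
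\]
For small $\phi$, the functions $v^*$ and $v_j^\pm$ take values in $(0,1)$, and $v^*(1-v^*)\ge\frac1{4(1+\eta)}$.

Adding $j$ to a set of size $\ell$ raises $v^*$ by $\rho\epsilon\delta_\ell$ and $\chi_j$ by $\delta_\ell$. It thus leaves $v_j^-$ unchanged and raises $v_j^+$ by $\epsilon\delta_\ell$. Use the models of Lemma~\ref{lem:cube}. Every realization of $f_{v_j^-}$ satisfies $H_{0,j}$. Every realization of $f_{v_j^+}$ has
\[
\gamma_{j,C}=\epsilon\,\delta_{|C\cap[d]|}\,\bm1\big[C\not\supseteq[n]\setminus[d]\big],\qquad\text{and hence}\qquad\phi_j^\nu=\epsilon\kappa_{d,n}=\phi.
\]
Let $|S|=\ell$. Then $\chi_j(S)^2$ equals $\frac{d+1-\ell}\ell$ for the $\ell$ indices $j\in S$, and $\frac{\ell+1}{d-\ell}$ for the $d-\ell$ others. Consequently,
\begin{equation}\label{eq:budget}
\frac1d\sum_{j=1}^d\chi_j(S)^2\le1+\frac2d\qquad\text{for every }S\subseteq[d].
\end{equation}

\paragraph{Step 3: a feature that receives little information.}
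Choose $M$ with $N^2/M<\min\{\alpha,\beta\}$, and pass to the coin procedure of Lemma~\ref{lem:coins}. Let $S_i$ be the coin it chooses at step $i$ and $Y_i$ the outcome. Write $\P^*$ and $\P_j^\pm$ for the laws of the whole run, including internal randomness, under $v^*$ and $v_j^\pm$. Put
\[
\xi_{ij}=\epsilon\chi_j(S_i)\,\frac{Y_i-v^*(S_i)}{v^*(S_i)(1-v^*(S_i))}.
\]
The rule for choosing coins is the same under all these laws, so
\begin{equation}\label{eq:lr}
\frac{d\P_j^-}{d\P^*}=\prod_{i=1}^N(1-\rho\xi_{ij}),\qquad\frac{d\P_j^+}{d\P^*}=\prod_{i=1}^N\big(1+(1-\rho)\xi_{ij}\big).
\end{equation}
Under $\P^*$, given the past and $S_i$, the variable $\xi_{ij}$ has mean zero and second moment at most $4(1+\eta)\epsilon^2\chi_j(S_i)^2$. Sum over $i$, average over $j$, and apply \eqref{eq:budget}. We obtain a feature $j\in[d]$, fixed from now on, with
\[
\E^*\Big[\Big(\sum_i\xi_{ij}\Big)^2\Big]=\E^*\Big[\sum_i\xi_{ij}^2\Big]\le QJ.
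\]
Let $\mathcal E$ be the event that $\sum_i\xi_{ij}^2\le(1+\eta)QJ$ and $|\sum_i\xi_{ij}|\le J^{3/4}$. By Markov's inequality, for large $J$,
\[
\P^*[\mathcal E]\ge1-\frac1{1+\eta}-\frac Q{\sqrt J}\ge\frac\eta3.
\]

\paragraph{Step 4: change of measure.}
Each $|\xi_{ij}|$ is at most a constant times $\phi$, and $\log(1+u)\ge u-(1+\eta)u^2/2$ for $|u|$ small enough. So for small $\phi$ and large $J$, \eqref{eq:lr} shows that on $\mathcal E$
\[
\frac{d\P_j^-}{d\P^*}\ge e^{-J^{3/4}-\rho^2\sigma'J}\ge\frac{12\alpha}\eta,\qquad\frac{d\P_j^+}{d\P^*}\ge e^{-J^{3/4}-(1-\rho)^2\sigma'J}\ge\frac{12\beta}\eta,
\]
where we used $\sigma'<\sigma$. Validity and Lemma~\ref{lem:coins} give $\P_j^-[\p_j\le\alpha]\le2\alpha$. The first inequality then yields $\P^*[\mathcal E,\ \p_j\le\alpha]\le\eta/6$, so $\P^*[\mathcal E,\ \p_j>\alpha]\ge\eta/6$. The second yields $\P_j^+[\p_j>\alpha]\ge2\beta$.

By Lemma~\ref{lem:coins} again, the original procedure has $\P[\p_j>\alpha]>\beta$ on average over $f_{v_j^+}$, and hence for at least one realization. By Step 2, that realization has $\phi_j^\nu=\phi$.\qed

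\end{document}
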